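# Sharp Moment Orders and Power-law Tails for Quantum Stochastic Systems with Lur'e Type Perturbations of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many moments survive when the Hamiltonian of a stable open quantum harmonic oscillator is perturbed by functions of commuting linear combinations of the system variables. Suppose these channels are driven directly by the quantum noise. Then the mean square dissipation inequality bounds the sixth moments for slope-restricted nonlinearities, and a sufficiently narrow sector bounds the fourth moments. Both orders are optimal, even for one arbitrarily small perturbation. They become eight and six, again optimally, if the channels have no direct noise but have nonzero kinetic coefficients. For one directly driven channel, a Lipschitz potential with compactly supported second derivative and a Gaussian initial state, the moment of order $p\ge4$ is finite at a positive time if and only if the potential belongs to $H^{p/2-1}_{\rm loc}$. A relay or a saturation in such a channel produces tails asymptotic to explicit positive multiples of $r^{-5}$ or $r^{-7}$, so that every positive definite risk-sensitive storage function is infinite. The proofs rest on an Ito-Tanaka formula with a complex diffusion coefficient.

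## I. Introduction

An open quantum harmonic oscillator has a quadratic Hamiltonian, is coupled linearly to boson fields, and obeys a linear quantum stochastic differential equation (QSDE) [2], [3]. Unmodelled energy can be represented by additional terms $\varphi_k(Y_k)$ in the Hamiltonian, where the $Y_k$ are linear in the system variables $X$. The derivatives $\varphi_k'$ then enter the QSDE as the static nonlinearities of a Lur'e system. Quantum dissipativity theory [4] bounds the second moments of perturbed oscillators under conditions of sector and small gain type [5], [6].

Vladimirov and Petersen [1] proposed the storage function
$$
\Xi:=\mathbf E\,e^{X^{\rm T}\Pi X/2},\qquad \Pi\succ0,
$$
whose boundedness controls the moments of every order. They admit continuously differentiable $\varphi_k$ and derive a dissipation inequality for $\Xi$ under an operator ordering hypothesis, whose analysis they leave open. For a classical diffusion with additive noise, the drift inequality that bounds the second moments already bounds $\Xi$ for small $\Pi$. This raises the question of how far beyond the second order the usual Lur'e conditions reach in the quantum case.

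Quadratic-exponential functionals have since been studied in detail for linear systems in Gaussian states [7]. For the quantum Fokker-Planck equation, stationary states have been constructed for subquadratic perturbations [8] and, in polynomially weighted spaces, for small smooth perturbations [9]. Moment bounds of all orders are available for classes of generators which are polynomial in the system variables [10]. These results do not identify a critical moment order for a nonlinearity of finite smoothness.

This paper finds that order. For stable systems whose potentials have $\ell$ derivatives, in the sense of Section IV, it is $2\ell+2$ when the channels $Y_k$ are driven directly by the noise. It is $2\ell+4$ when they have no direct noise but have nonzero kinetic coefficients (Theorems 1 and 2). For one directly driven channel, Theorem 3 identifies the finite moments with the Sobolev regularity of the potential, and Theorem 4 computes the tails for relays and saturations. In particular, no hypothesis that secures a finite $\Xi$ can admit a saturation in such a channel, however small its amplitude.

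We assume throughout that the channels commute and that each has direct noise or a nonzero kinetic coefficient. For $\ell=1$, the sector must be sufficiently narrow. Theorems 2–4 concern one channel with a bounded nonlinearity and a Hurwitz nominal matrix.

Trading a rough time integral for a stochastic integral is a classical device, known through the Zvonkin transformation [11] and the Ito-Tanaka trick [12]. Here it is applied to Hilbert space vectors, and the rough terms come from commutators. Power-law momentum tails caused by singular interactions are familiar from contact relations for quantum gases [13], [14], where losses can generate additional tails [15].

## II. Quantum Lur'e systems and their moments

We follow the notation of [1]. The vector $X$ consists of $n$ self-adjoint operators in the Schrödinger representation of $[X,X^{\rm T}]=i\Theta$, with $\det\Theta\ne0$. The quantum Wiener process $W$ is in the vacuum state and has the Ito matrix $\Omega=V+iJ/2\succcurlyeq0$. The coupling operators are $MX$, and the Hamiltonian is
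$$
H=\tfrac12X^{\rm T}RX+\sum_{k=1}^s\varphi_k(Y_k),\qquad Y_k:=c_k^{\rm T}X .
$$
With $C:=[c_1\ \dots\ c_s]$ and $Z:=(\varphi_k'(Y_k))_{1\le k\le s}$, the QSDE is
$$
dX=F\,dt+B\,dW,\quad F:=AX+\Theta CZ,\quad B:=\Theta M^{\rm T},\quad A:=\Theta R+BJM/2 .
$$
The real functions $\varphi_k$ are locally Lipschitz, with $\varphi_k'(y)=O(1+|y|)$. Derivatives are understood in the sense of distributions.

Each channel has a noise intensity $d_k$ and a kinetic coefficient $c_k^{\rm T}\Theta R\Theta c_k$, which we combine as
$$
d_k:=c_k^{\rm T}BVB^{\rm T}c_k,\qquad
\delta_k:=\tfrac12\big(d_k+i\,c_k^{\rm T}\Theta R\Theta c_k\big).
$$
Our standing assumptions are
$$
C^{\rm T}\Theta C=0,\qquad \delta_k\ne0\quad(k=1,\dots,s). \tag{1}
$$
We put $\nu:=1$ if some $d_k$ is positive, and $\nu:=2$ if all the $d_k$ vanish.

If $n=2$, $s=1$, $c_1\neq0$ and $A$ is Hurwitz, then (1) holds automatically, with $\nu=1$. Indeed, ${\rm Tr}A\ne0$ makes $M^{\rm T}JM$ nonsingular, and hence $M^{\rm T}VM\succ0$. The case $\nu=2$ occurs for the position of an undamped oscillator which is stabilized through a second, damped one.

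The moment of order $p$ is $\mathbf E|X|^p$, where $|X|:=(X^{\rm T}X)^{1/2}$. Probabilities $\mathbf P$ refer to spectral measures of observables. Let $\mathcal P_j$ be the space of polynomials in $X$ of degree at most $j$, and let $\|\psi\|_j:=\||X|^j\psi\|$. The letter $K$ denotes constants which may change from line to line. We use three standard properties of the harmonic oscillator scale [16].

- The moment $\mathbf E|X|^p$ dominates each $\mathbf E|u^{\rm T}X|^p$ up to a constant. It is comparable to one plus their sum over a set of canonical coordinates.
- For integer $j$, the norm $\|\psi\|_j$ is equivalent to $\|X^{\otimes j}\psi\|$ and dominates $\|P\psi\|$ for $P\in\mathcal P_j$.
- For any $\epsilon>0$, we have $\|\psi\|_{j-1}\le\epsilon\|\psi\|_j+K_\epsilon\|\psi\|$.

If any moment is infinite, then $\Xi=\infty$ for every $\Pi\succ0$.

After purifying the initial system state, we represent the system and fields by a unit vector $\Psi=\psi\otimes|0\rangle$. The evolution is $U=U_0\widetilde U$, where $U_0$ is the nominal evolution and
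$$
i\partial_t\widetilde U=\sum_k\varphi_k(c_k^{\rm T}X^0(t))\,\widetilde U,\qquad
X^0(t):=e^{tA}X+\int_0^te^{(t-\tau)A}B\,dW . \tag{2}
$$

To make (2) precise, let $\mathcal N$ be the total number operator of the system and fields, and let $\mathcal S$ be the common domain of its powers. First suppose that
$$
|\varphi_k^{(j)}(y)|\le K_j(1+|y|)\qquad\text{for all }j\ge1 . \tag{3}
$$
The commutator of $\mathcal N^j$ with the Hamiltonian in (2) is then form bounded by $K(1+\mathcal N)^j$, locally uniformly in time. This is because each of its terms contains a derivative of some $\varphi_k$ and at most $2j-1$ other factors of first order.

The same bound holds uniformly for the cutoffs $\varphi_k(y)\chi(y/L)$, where $\chi\in C_c^\infty$ equals one near the origin. For these, the Dyson series solves (2). Gronwall's lemma and Duhamel's formula show that the resulting propagators and their adjoints converge strongly as $L\to\infty$. The limit is unitary and preserves $\mathcal S$.

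For general $\varphi_k$, mollification at scale $\epsilon$ gives (3) and changes the potential by $O(\epsilon(1+|y|))$. The commutator bound with $j=1$ involves only $\varphi_k'$, so it is uniform in $\epsilon$. Duhamel's formula again gives a strong unitary limit, which solves (2) weakly and defines the dynamics.

We call a system *regular* if (3) holds and $\Psi\in\mathcal S$. *Regularization* means mollifying the potentials and replacing $\psi$ with its normalized spectral truncations for $|X|$. Uniform moment bounds pass to the limit by lower semicontinuity.

## III. An Ito-Tanaka formula with a complex coefficient

Let $\mathcal A$ be the algebra of Weyl quantizations of smooth symbols whose derivatives are all bounded by multiples of one power of $1+|x|$. These operators preserve $\mathcal S$. Let $\nabla$ denote differentiation of the symbol.

Consider a regular system and a smooth family $\zeta_t\in\mathcal A$, and write $\zeta(t):=U(t)^\dagger\zeta_tU(t)$. The quantum Ito formula [2], [3] gives
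$$
d\,\zeta(t)\Psi=\big((\partial_t+\mathcal G)\zeta\big)(t)\Psi\,dt+(\nabla\zeta)(t)^{\rm T}B\,dW\,\Psi . \tag{4}
$$
Here $\mathcal G=\mathcal G_0+i[\sum_k\varphi_k(Y_k),\cdot\,]$, and $\mathcal G_0$ acts on symbols as
$$
(Ax)^{\rm T}\nabla+\tfrac12{\rm Tr}(BVB^{\rm T}\nabla^2).
$$
We will also use the Ito isometry and product rule:
$$
\Big\|\int_0^tg^{\rm T}dW\,\Psi\Big\|^2=\int_0^t\mathbf E(g^\dagger\Omega g)\,d\tau, \tag{5}
$$
$$
\mathcal G(\zeta\eta)=\mathcal G(\zeta)\eta+\zeta\mathcal G(\eta)+(\nabla\zeta)^{\rm T}B\Omega B^{\rm T}\nabla\eta . \tag{6}
$$

**Lemma 1.** *For a regular system, let $f=f(Y_k)\in\mathcal A$ and $P\in\mathcal P_j$ depend smoothly on time. Then*
$$
(\partial_t+\mathcal G)(fP)=\delta_kf''P+f'P^++(\partial_tf)P+f(\partial_t+\mathcal G)P, \tag{7}
$$
*where $P^+:=c_k^{\rm T}AX\,P+c_k^{\rm T}B\Omega B^{\rm T}\nabla P\in\mathcal P_{j+1}$. The noise term of $fP$ is*
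$$
f'P\,c_k^{\rm T}B\,dW+f(\nabla P)^{\rm T}B\,dW,
$$
*and its first part vanishes if $d_k=0$.*

*Proof.* By (1), the perturbation commutes with $f$. With $G:=c_k^{\rm T}AX$, we therefore have
$$
\mathcal G(f)=\tfrac12(f'G+Gf')+\tfrac12d_kf'' .
$$
Now $[G,f']=i\,c_k^{\rm T}A\Theta c_k\,f''$. Also $A\Theta=\Theta R\Theta-BJB^{\rm T}/2$, where the last matrix is antisymmetric. Hence $\mathcal G(f)=\delta_kf''+f'G$. The assertions follow from (4)–(6). ∎

Thus the time integral of $f''(Y_k)\Psi$ can be estimated without a bound on $f''$. Since all polynomial factors stand to the right, the remaining functions can be estimated pointwise.

## IV. Bounds for higher-order moments

The mean square dissipation inequality requires $\Pi\succ0$ and $\lambda>0$ such that, as quadratic forms on Schwartz vectors,
$$
X^{\rm T}\Pi F+F^{\rm T}\Pi X\preccurlyeq-2\lambda X^{\rm T}\Pi X+K . \tag{8}
$$
By the strict bounded real lemma and completion of squares, as in [5], it holds whenever $A$ is Hurwitz and
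$$
|\varphi_k'(y)|\le\gamma|y|+K,\qquad \gamma\,\|C^{\rm T}(zI-A)^{-1}\Theta C\|_\infty<1 .
$$

We consider two classes of systems, indexed by an integer $\ell$.

- **(S1)** $\ell=1$, the matrix $A$ is Hurwitz, and $|\varphi_k'(y)|\le\gamma|y|+K$ with $\gamma\le\gamma_0$ and arbitrary $K$. The threshold $\gamma_0\in(0,1]$ depends only on the nominal system and $C$, and is fixed in the proof of Theorem 1.
- **(S2)** $\ell\ge2$, the derivatives $\varphi_k'',\dots,\varphi_k^{(\ell)}$ are bounded, and (8) holds.

Slope-restricted nonlinearities correspond to $\ell=2$.

Put $m:=\ell+\nu$. Let $T:=X^{\otimes m}$ be the vector of monomials $T_a=X_{a_1}\cdots X_{a_m}$, and let $T_{a,j}$ be $T_a$ with its $j$th factor deleted. Define the vector $N$ by
$$
N_a:=\sum_{j=1}^mF_{a_j}T_{a,j}.
$$

**Lemma 2.** *For a regular system in (S1) or (S2), there is a vector $S$ with entries in $\mathcal A$ such that $\mathcal G(T+S)=N+Q$ and*
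$$
\|S\psi\|+\|Q\psi\|\le K_0\gamma\|\psi\|_m+K\|\psi\|_{m-1}, \tag{9}
$$
*where $\gamma:=0$ in case (S2). The noise coefficient of $T+S$, measured as in (5), is bounded by $K\|\psi\|_{m-1}$. The constant $K_0$ depends only on the nominal system and $C$, and $K$ is uniform under regularization.*

*Proof.* We may assume that $\varphi_k(0)=0$. Apply (6) and move all functions of $Y_k$ to the left using $[X,f(Y_k)]=i\Theta c_kf'(Y_k)$. This gives
$$
\mathcal G(T_a)-N_a\in\mathcal P_{m-2}+\sum_{k=1}^s\sum_{j=2}^m\varphi_k^{(j)}(Y_k)\mathcal P_{m-j}.
$$
The terms with $j\le\ell$ satisfy (9). We remove the others separately for each channel, omitting its index.

If $\nu=1$, the only remaining term is $\varphi^{(\ell+1)}P_0$, with $P_0$ a constant. By Lemma 1, the correction $-\varphi^{(\ell-1)}P_0/\delta$ replaces it with an element of $\varphi^{(\ell)}\mathcal P_1$. The new noise coefficient is a multiple of $\varphi^{(\ell)}$.

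If $\nu=2$, first remove $\varphi^{(\ell+2)}P_0$ by the correction $-\varphi^{(\ell)}P_0/\delta$, which has no noise term because $d=0$. What remains is $\varphi^{(\ell+1)}P_1$ for some $P_1\in\mathcal P_1$. The correction $-\varphi^{(\ell-1)}P_1/\delta$ replaces this with an element of
$$
\varphi^{(\ell)}\mathcal P_2+\varphi^{(\ell-1)}\big(\mathcal P_1+{\rm span}\{Z_1,\dots,Z_s\}\big).
$$
Its noise coefficient is a multiple of $\varphi^{(\ell-1)}$.

In case (S2), $\varphi^{(\ell)}$ is bounded, while $\varphi^{(\ell-1)}$ and the $Z_k$ grow at most linearly. Every new term is therefore bounded by $K\|\psi\|_\nu\le K\|\psi\|_{m-1}$.

In case (S1), use $|\varphi'|\le\gamma|y|+K$ and $|\varphi|\le\gamma y^2+K|y|$. The corrections and the new drift terms have order at most $m$, and their parts of order $m$ carry a factor $\gamma$. The new noise coefficients have order at most $m-1$.

In both cases, the noise coefficient of $T$ itself has entries in $\mathcal P_{m-1}$. ∎

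**Theorem 1.** *Suppose (1) and either (S1) or (S2) hold, and let $m=\ell+\nu$. There are $K,\lambda_1>0$ such that, for every initial state,*
$$
\mathbf E|X(t)|^{2m}\le K\big(1+e^{-\lambda_1t}\,\mathbf E|X(0)|^{2m}\big),\qquad t\ge0 . \tag{10}
$$
*The constants are uniform under regularization. An invariant state exists, and every invariant state has a finite moment of order $2m$.*

*Proof.* In case (S1) with $\gamma_0$ small, (8) holds with $\Pi$ and $\lambda$ depending only on $A$. In case (S2), mollification changes $Z$ by a bounded operator, so (8) survives with a smaller $\lambda$. It thus suffices to consider regular systems. Replacing $X$ with $\sqrt\Pi X$, we may take $\Pi=I$.

For each $j$, we have $T_a-X_{a_j}T_{a,j}\in\mathcal P_{m-2}$. Applying (8) to the vectors $T_{a,j}\psi$ and summing gives
$$
2{\rm Re}\langle T\psi,N\psi\rangle\le-2m\lambda\|T\psi\|^2+K\|\psi\|_m\|\psi\|_{m-1}.
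$$

Now take $\psi=U(t)\Psi$ and use the storage function $E:=\|(T+S)\psi\|^2$. By (4), (5) and Lemma 2,
$$
\dot E\le-(2m\lambda-K_0'\gamma)\|T\psi\|^2+K\|\psi\|_m\|\psi\|_{m-1}.
$$
The constant $K_0'$ depends only on the nominal system and $C$, because in case (S1) so does the leading coefficient in the bound for $\|N\psi\|$.

Choose $\gamma_0$ so that $K_0'\gamma_0\le\lambda$ and the first term on the right of (9) is at most $\|T\psi\|/4$. Interpolation then yields
$$
\dot E\le-\lambda\|T\psi\|^2+K,\qquad
\tfrac12\|T\psi\|-K\le\sqrt E\le2\|T\psi\|+K .
$$
Gronwall's lemma proves (10).

Since $|X|$ has compact resolvent, the time averages of a trajectory with bounded moments have a trace norm limit point, and this point is invariant. Finally, approximate an arbitrary initial state in trace norm by states with finite moments. Then (10) gives
$$
\limsup_{t\to\infty}\mathbf E\min(|X(t)|^{2m},L)\le K
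$$
for every $L$. For an invariant state, let $L\to\infty$. ∎

Without the correction $S$, this argument stops at order $2\ell$. The next two sections show that no further correction can go beyond $2\ell+2\nu$.

## V. An expansion for the tails

For the rest of the paper,
$$
s=1,\qquad \delta\ne0,\qquad A\text{ is Hurwitz},\qquad \varphi'\text{ is bounded}, \tag{11}
$$
and the channel index is omitted. Then (8) holds for any amplitude of $\varphi$, and Theorem 1 applies whenever $\varphi^{(\ell)}$ is bounded.

For $v\in C_c^\infty(\mathbb R\setminus\{0\})$, write $v(x)=\int\hat v(z)e^{izx}dz$. Let $\mathcal K$ be the space of all such kernels $\hat v$. Their moments vanish, and $\mathcal K$ is closed under differentiation and multiplication by $z$. Each $\kappa\in\mathcal K$ has a $j$-fold antiderivative $\kappa^{(-j)}\in\mathcal K$. Define
$$
\varphi_{\kappa,h}(y):=\int\kappa(z)\varphi(y-hz)\,dz .
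$$
Integration by parts gives
$$
h\,\partial_y\varphi_{\kappa,h}=\varphi_{\kappa',h},\qquad
h\,\partial_h\varphi_{\kappa,h}=-\varphi_{(z\kappa)',h}. \tag{12}
$$

We call a real number $\alpha\ge1$ *admissible* if the moments of order $2(\alpha+\nu)$ are bounded uniformly in time and under regularization, and
$$
\|\varphi_{\kappa,h}\|_\infty\le K_\kappa|h|^\alpha\qquad(\kappa\in\mathcal K,\ h\in\mathbb R). \tag{13}
$$
By Taylor's formula and Theorem 1, an integer $\ell$ is admissible if $\varphi^{(\ell)}$ is bounded and the initial moment of order $2(\ell+\nu)$ is finite.

Fix $u\in\mathbb R^n$ and a real $v\in C_c^\infty(\mathbb R\setminus\{0\})$. For $r\ge1$ and $0\le\tau\le t$, put
$$
\theta(\tau):=u^{\rm T}e^{\tau A}\Theta c,\qquad
h_\tau:=\theta(t-\tau)/r,\qquad
w_\tau:=h_\tau^2\,\varphi_{\hat v^{(-2)},h_\tau}.
$$
Thus $\theta$ is the impulse response from the nonlinearity to the output $u^{\rm T}X$, and $w_\tau''=\varphi_{\hat v,h_\tau}$.

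**Lemma 3.** *Assume (11), let $\alpha$ be admissible, and put $m:=\alpha+\nu$. Then*
$$
\begin{aligned}
v(u^{\rm T}X(t)/r)\Psi={}&v(u^{\rm T}e^{tA}X(0)/r)\Psi-\frac i\delta\big(w_t(Y(t))-w_0(Y(0))\big)\Psi\\
&+\frac i\delta\int_0^tw_\tau'(Y(\tau))\,c^{\rm T}B\,dW\,\Psi+O(r^{-m-1})
\end{aligned} \tag{14}
$$
*in norm, uniformly in $t\ge0$ and under regularization.*

*Proof.* All the displayed terms converge under regularization, the integral by (5). We may therefore assume that the system is regular.

Choose $\lambda>0$ with $\|e^{\tau A}\|\le Ke^{-\lambda\tau}$, and put
$$
\varepsilon:=e^{-\lambda(t-\tau)}/r,\qquad \eta:=u^{\rm T}e^{(t-\tau)A}X/r .
$$
Then $h=h_\tau$, the coefficients of $\eta$, and their time derivatives are $O(\varepsilon)$. For an operator $\zeta$, order estimates refer to $\|\zeta(\tau)\Psi\|$. A drift, noise coefficient or boundary term of size $O(\varepsilon^m/r)$ contributes $O(r^{-m-1})$, uniformly in $t$. We call such a contribution negligible.

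*Step 1: the drift of $v(\eta)$.* The transport terms cancel, so that $(\partial_\tau+\mathcal G_0)v(\eta)=O(\varepsilon^2)v''(\eta)$. The noise coefficient is $O(\varepsilon)v'(\eta)$. Both are negligible, because $|v'(x)|+|v''(x)|\le K|x|^m$.

The Weyl relations give
$$
i[\varphi(Y),v(\eta)]=i\int\hat v(z)\big(\varphi(Y)-\varphi(Y-hz)\big)e^{iz\eta}\,dz .
$$
The difference in parentheses is bounded by $K|hz|$. Replacing $e^{iz\eta}$ with its Taylor terms of degree less than $m$ therefore causes an error $O(\varepsilon^{m+1})$. Since the moments of $\hat v$ vanish, what remains is
$$
-i\,w_\tau''(Y)-i\sum_{1\le j<m}\varphi_{\kappa_j,h}(Y)\,\eta^j,\qquad
\kappa_j:=(iz)^j\hat v/j!. \tag{15}
$$

*Step 2: terms of positive grade.* A term of grade $j$ is an expression $h^a\varphi_{\kappa,h}(Y)P$ with $\kappa\in\mathcal K$, $0\le a\le j$ and $P\in\mathcal P_j$, where the coefficients of $P$ and their time derivatives are $O(\varepsilon^{j-a})$. For $j\le m$, its size is $O(\varepsilon^{\alpha+j})$. We claim that its time integral is negligible whenever $1\le j\le m$.

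This is immediate for $\nu+1\le j\le m$, and we continue by downward induction. For $1\le j\le\nu$, apply Lemma 1 with $f:=h^{a+2}\varphi_{\kappa^{(-2)},h}$. By (12), the given term is $f''P$, while $f'P^+$ has grade $j+1$.

The terms $fP$, $(\partial_\tau f)P$, $f\partial_\tau P$ and $f\nabla P$ are $O(\varepsilon^{\alpha+j+2})$, and hence negligible. The noise coefficient $f'P$ is present only when $\nu=1$, in which case it is $O(\varepsilon^{m+1})$.

It remains to consider $f\mathcal G(P)$. Since $j\le2$,
$$
\mathcal G(P)\in\mathcal P_j+\varphi'\mathcal P_{j-1}+\varphi''\mathcal P_{j-2}.
$$
The first two parts contribute $O(\varepsilon^{\alpha+j+2})$. The third occurs only for $j=\nu=2$. It gives $(g\varphi'')(Y)$, where, in the supremum norm,
$$
g,\ \partial_\tau g=O(\varepsilon^{m+2}),\qquad g'=O(\varepsilon^{m+1}),\qquad g''=O(\varepsilon^m).
$$
Let $\tilde\varphi$ be $\varphi$ minus its mollification at scale $1/r$. Then $\tilde\varphi=O(1/r)$, $\tilde\varphi'=O(1)$ and $(\varphi-\tilde\varphi)''=O(r)$. Consequently, the functions
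$$
g\varphi''-(g\tilde\varphi)'',\qquad g\tilde\varphi,\qquad (g\tilde\varphi)',\qquad \partial_\tau(g\tilde\varphi)
$$
are all $O(\varepsilon^m/r)$. Lemma 1, applied to $g\tilde\varphi$ with $P=1$, shows that $g\varphi''$ has a negligible integral. This proves the claim.

*Step 3: the leading term.* By Step 2, only $-iw_\tau''(Y)$ matters in (15). Apply Lemma 1 with $f=w_\tau$ and $P=1$. The additional drift terms $w_\tau'(Y)c^{\rm T}AX$ and $\partial_\tau w_\tau(Y)$ have grades one and two. The boundary and noise terms are those in (14). ∎

Suppose the initial state has moments of all orders. Then the first term on the right of (14) decays faster than any power of $r$. If also $d>0$, the boundary terms are $O(r^{-\alpha-2})$, and (5) gives
$$
\|v(u^{\rm T}X(t)/r)\Psi\|=\frac{\sqrt d}{|\delta|}\Big(\int_0^t\mathbf E|w_\tau'(Y(\tau))|^2d\tau\Big)^{1/2}+O(r^{-\alpha-2}). \tag{16}
$$
For an invariant state, we instead let $t\to\infty$ with $r$ fixed. Both initial terms in (14) then tend to zero, and (16) holds with the integral taken over $0\le t-\tau<\infty$.

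## VI. Optimality of the moment orders

For an integer $\ell\ge1$ and any real $a\ne0$, let
$$
\varphi(y):=a\sum_{j\ge1}j^{-2}\,2^{-\ell j}\cos(2^jy). \tag{17}
$$
This function belongs to $C^\ell$, and its derivatives up to order $\ell$ are bounded by $2|a|$.

**Theorem 2.** *Assume (11), let $\varphi$ be given by (17), and put $m=\ell+\nu$. There is $u\in\mathbb R^n$ such that*
$$
\liminf_{r\to\infty}\ r^{2m}(\ln r)^4\,\mathbf P(u^{\rm T}X(t)>r)>0 \tag{18}
$$
*for every $t>0$ and every initial state with moments of all orders. The same holds in every invariant state. In these cases, the moment of order $p$ is finite if and only if $p\le2m$.*

*Proof.* Take $\Pi\succ0$ with $A^{\rm T}\Pi+\Pi A\prec0$, and let $u$ be the multiple of $\Pi\Theta c$ for which $\theta(0)=-1$. Since $e^{tA}$ strictly contracts the $\Pi$-norm, $|\theta(t)|<1$. Choose $v$ equal to one near $1$ and supported in $(\max\{|\theta(t)|,3/4\},\,5/4)$.

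The map $\varphi\mapsto\varphi_{\hat v,h}$ multiplies $e^{iby}$ by $v(-bh)$. Hence each $w_\tau$ contains at most one of the exponentials in (17), and its modulus does not depend on $y$.

Take $r=2^j$. On an interval of times $\tau$ ending at $t$ and independent of $j$,
$$
|w_\tau|=\tfrac{|a|}2\,j^{-2}r^{-\ell-2},\qquad
|w_\tau'|=\tfrac{|a|}2\,j^{-2}r^{-\ell-1}.
$$
If $\nu=1$, then (16) bounds $\|v(u^{\rm T}X(t)/r)\Psi\|$ below by a positive multiple of $j^{-2}r^{-m}$ for large $j$.

If $\nu=2$, the stochastic integral in (14) vanishes. By the choice of $v$, any frequency in $w_0$ is at least $2^{j+1}$ in absolute value. Thus $|w_0|\le|w_t|/8$, and (14) gives the same lower bound.

Squaring and using monotonicity of the tail proves (18). For an invariant state, keep $v$ fixed and let $t\to\infty$ as above. The last assertion follows from (18) and Theorem 1. ∎

With direct noise, the optimal orders are therefore four in (S1) and six for slope-restricted nonlinearities. With $\nu=2$, they are six and eight.

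## VII. Moments and Sobolev regularity

We now assume $d>0$ and consider individual potentials.

Represent $\psi_\tau:=U(\tau)\Psi$ as a Hilbert space valued function of $y$, with $Y$ acting by multiplication and a conjugate system variable acting as $-i\partial_y$. If the initial fourth moment is finite, Theorem 1 bounds $\psi_\tau$ in $H^2$. Since $\psi_\tau$ is continuous in $\tau$ in $L^2$, it is also continuous in $H^1$. Hence the density
$$
\mu_\tau(y):=\|\psi_\tau(y)\|^2
$$
of $Y(\tau)$ is uniformly bounded and jointly continuous.

**Theorem 3.** *Assume (11) with $d>0$, and let the distribution $\varphi''$ have compact support. Suppose the initial state has moments of all orders and $\mu_0$ is strictly positive, as for any Gaussian state. Then, for every $t>0$ and $\sigma\ge1$,*
$$
\mathbf E|X(t)|^{2\sigma+2}<\infty\quad\Longleftrightarrow\quad\varphi\in H^\sigma_{\rm loc}(\mathbb R).
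$$
*In particular, all moments are finite if and only if $\varphi\in C^\infty$.*

*Proof.* Let $\Phi(b):=\int e^{-iby}\varphi''(y)\,dy$. Then $\varphi\in H^\sigma_{\rm loc}$ is equivalent to
$$
\int_{|b|>1}|b|^{2\sigma-4}|\Phi(b)|^2db<\infty . \tag{19}
$$
Let $\sigma_*\ge1$ be the supremum of such $\sigma$. Fix a nonzero even $v$. By Fubini's theorem, $1+\mathbf E|u^{\rm T}X(t)|^{2\sigma+2}$ is comparable to
$$
1+\int_1^\infty r^{2\sigma+1}\|v(u^{\rm T}X(t)/r)\Psi\|^2dr . \tag{20}
$$

We first find large admissible exponents. The number $1$ is admissible. For $1\le\beta<\sigma_*-1/2$, the Cauchy-Schwarz inequality over the frequencies $|b|\asymp1/|h|$ gives (13) with exponent $\beta$. If $\alpha\le\beta$ is admissible, the norm in (16) is then
$$
O(r^{-\beta-1}+r^{-\alpha-2}),
$$
uniformly in time and under regularization. By (20), every $\alpha'$ with $1\le\alpha'<\min(\beta,\alpha+1)$ is admissible. Iteration reaches all $\alpha\in[1,\sigma_*-1/2)$.

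We can therefore choose an admissible $\alpha>\sigma_*-1$, or an arbitrarily large one if $\sigma_*=\infty$. By monotonicity, it suffices to prove the equivalence for $\sigma<\alpha+1$.

For such $\sigma$, the error in (16) makes a finite contribution to (20). So (20) is finite if and only if
$$
\int_0^t\int_1^\infty r^{2\sigma+1}\int|w_\tau'(y)|^2\mu_\tau(y)\,dy\,dr\,d\tau<\infty . \tag{21}
$$
Plancherel's theorem gives
$$
\|w_\tau'\|_{L^2}^2=\frac1{2\pi}\int v(bh_\tau)^2\,b^{-6}|\Phi(b)|^2db .
$$
The integral $\int_1^\infty r^{2\sigma+1}v(x/r)^2dr$ vanishes for small $|x|$ and equals a positive constant times $|x|^{2\sigma+2}$ for large $|x|$. Since $\mu_\tau$ and $\theta$ are bounded, (19) implies (21) for every $u$.

Conversely, choose $u$ with $\theta\not\equiv0$ and a compact interval $I$ containing the support of $\varphi''$ in its interior. For small $\tau$, the density $\mu_\tau$ is bounded away from zero on $I$. By analyticity, $\theta(t-\tau)\ne0$ for almost all $\tau$.

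Outside $I$, the $L^2$ norm of $w_\tau'$ decays faster than any power of $r$. This is because $\varphi$ is affine on each side of the support of $\varphi''$, and the kernel is a Schwartz function with vanishing moments. Thus (21) implies that $\int_1^\infty r^{2\sigma+1}\|w_\tau'\|_{L^2}^2dr$ is finite for some $\tau$ with $\theta(t-\tau)\ne0$. This gives (19). ∎

For example, take a $C^1$ potential supported in $[1,2]$ which belongs to no $H^\sigma$ with $\sigma>1$. Its small multiples satisfy arbitrarily narrow sector bounds $|\varphi'(y)|\le\gamma|y|$, yet they have no finite moment beyond the fourth.

## VIII. Exact tails for relay and saturation nonlinearities

Let $\ell\in\{1,2\}$, and suppose that $\varphi^{(\ell)}$ is a step function with nonzero jumps $\Delta_1,\dots,\Delta_q$ at the points $y_1,\dots,y_q$, where $q\ge1$. The relay $\varphi'(y)=a\,{\rm sign}\,y$ has $\ell=1$. The saturation $\varphi'(y)=a\max(-1,\min(y,1))$ has $\ell=2$, and its potential is continuously differentiable, as required in [1].

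The next lemma shows that the system cannot avoid all the break points.

**Lemma 4.** *For such a potential, assume (11), $d>0$ and a finite initial fourth moment. Then*
$$
\sum_{j=1}^q\int_0^t\mu_\tau(y_j)\,d\tau>0\qquad\text{for every }t>0 .
$$

*Proof.* Otherwise $\psi_\tau(y_j)=0$ for all $j$ and all $\tau\in[0,t]$. Put $G:=c^{\rm T}AX$. For smooth bounded $f$ with bounded derivatives, Lemma 1 gives
$$
d\,f(Y)\Psi=\big(\delta f''(Y)+f'(Y)G\big)\Psi\,d\tau+f'(Y)c^{\rm T}B\,dW\,\Psi . \tag{22}
$$
This identity survives the removal of the regularization, because the fourth moments are uniformly bounded.

We have $G=-ib_1\partial_y+b_2y+G'$, where $b_1,b_2$ are real and $G'$ is a self-adjoint operator in the remaining variables. The function $G'\psi_\tau$ belongs to $H^1$ and is therefore continuous. Since $G'$ is closed, it vanishes at $y_j$. Hence $(G\psi_\tau)(y_j)=-ib_1\psi_\tau'(y_j)$.

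Apply (22) to $f(y)=\epsilon^{-1}f_0((y-y_j)/\epsilon)$, where $f_0\in C_c^\infty$ is real with integral one. As $\epsilon\to0$,
$$
\mathbf Ef(Y)\to0,\qquad
\mathbf Ef''(Y)\to2\|\psi_\tau'(y_j)\|^2,\qquad
\mathbf E(f'(Y)G)\to ib_1\|\psi_\tau'(y_j)\|^2 ,
$$
with bounds uniform in $\tau$. Taking real parts of the averaged identity gives
$$
d\cdot\int_0^t\|\psi_\tau'(y_j)\|^2d\tau=0 .
$$
So for almost all $\tau$, the functions $\psi_\tau$, $\psi_\tau'$ and $G\psi_\tau$ vanish at $y_j$. By the Poincaré inequality, the $L^2$ norms of $\psi_\tau$ and $G\psi_\tau$ over the $\epsilon$-neighbourhood of $y_j$ are $o(\epsilon^2)$ and $o(\epsilon)$. The corresponding $O$-bounds are uniform in $\tau$.

Let $\chi$ be the indicator of a component of $\mathbb R\setminus\{y_1,\dots,y_q\}$, and apply (22) to its mollifications. Both integrals tend to zero, so
$$
U(\tau)\chi(Y)\Psi=\chi(Y)\psi_\tau,\qquad 0\le\tau\le t .
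$$
The solution starting from $\chi(Y)\Psi$ thus stays in a proper interval on which $\varphi$ is a polynomial of degree at most two. By Duhamel's formula, it coincides with the solution for the linear system defined by that polynomial.

In that linear system, $Y(t)$ is the sum of an initial observable and an independent Gaussian variable, whose variance is positive because $d>0$. Its distribution cannot be confined to a proper interval. Hence $\chi(Y)\Psi=0$ for every component, which contradicts $\|\Psi\|=1$. ∎

**Theorem 4.** *Assume (11) with $d>0$, and let $\varphi$ and $\ell\in\{1,2\}$ be as above. For every initial state with moments of all orders, every $t>0$ and every $u\in\mathbb R^n$,*
$$
\lim_{r\to\infty}r^{2\ell+3}\,\mathbf P(u^{\rm T}X(t)>r)
=\frac{d}{2\pi(2\ell+3)|\delta|^2}\sum_{j=1}^q\Delta_j^2\int_0^t\mu_\tau(y_j)\,|\theta(t-\tau)|^{2\ell+3}d\tau . \tag{23}
$$
*In an invariant state in which $Y$ has density $\mu$, the same formula holds with the integral replaced by $\mu(y_j)\int_0^\infty|\theta(\tau)|^{2\ell+3}d\tau$. The limits are positive whenever $\theta\not\equiv0$. In both cases, the moment of order $p$ is finite if and only if $p<2\ell+3$.*

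*Proof.* The potential differs from $\sum_j\Delta_j(y-y_j)_+^\ell/\ell!$ by a polynomial, which the kernels in $\mathcal K$ annihilate. With $\kappa:=\hat v^{(-\ell-2)}$ and $h=h_\tau\ne0$, this gives
$$
w_\tau'(y)={\rm sign}(h)\,h^{\ell+1}\sum_j\Delta_j\,\kappa\Big(\frac{y-y_j}h\Big),
\qquad
\|\kappa\|_{L^2}^2=\frac1{2\pi}\int\frac{v(x)^2}{|x|^{2\ell+4}}\,dx .
$$
As $h\to0$, the summands concentrate at distinct points. Since $\mu_\tau$ is bounded and continuous,
$$
|h|^{-2\ell-3}\,\mathbf E|w_\tau'(Y(\tau))|^2\to\|\kappa\|_{L^2}^2\sum_j\Delta_j^2\mu_\tau(y_j),
$$
and the left-hand side is uniformly bounded.

Now use (16) with $\alpha=\ell$, where the error is $o(r^{-\ell-3/2})$. Denoting the right-hand side of (23) by $\Lambda$, dominated convergence yields
$$
r^{2\ell+3}\,\mathbf E\,v(u^{\rm T}X(t)/r)^2\to(2\ell+3)\Lambda\int\frac{v(x)^2}{|x|^{2\ell+4}}\,dx .
$$
Approximating the indicator of $(1,2]$ from above and below by such functions $v^2$, we obtain
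$$
r^{2\ell+3}\,\mathbf P(r<u^{\rm T}X(t)\le2r)\to(1-2^{-2\ell-3})\Lambda .
$$
Summation over dyadic intervals proves (23).

The invariant case follows from the corresponding form of (16), since $\theta$ decays exponentially. Positivity follows from Lemma 4, because a nonzero analytic function $\theta$ has isolated zeros. Finally, $u=\Theta c$ gives $\theta(0)\ne0$, which proves the assertion about moments. ∎

Under (11), the vector $X(t)$ differs from the nominal vector $X^0(t)$ by an operator which is bounded uniformly in time. For commuting variables and a Gaussian initial state, this would preserve Gaussian tail bounds. In a directly driven quantum channel, a saturation of any nonzero amplitude instead makes the seventh moment infinite at every positive time, and with it the storage function $\Xi$ for every $\Pi\succ0$.
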